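\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\title{Identification of an ageing relaxation kernel from one experiment via a linear algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We study diffusion in a homogeneous material whose relaxation kernel is an arbitrary $C^2$ function $N(t,s)$ of two times, positive on the diagonal. No finite set of boundary flux measures on a bar identifies such a kernel. We show that in higher dimension one experiment can, and that $N$ is then found by solving linear equations. In a known smooth body with simple Dirichlet spectrum, $N$ is determined by the flux which a generic known initial temperature produces on any open piece of the boundary. In a known prism heated on one base, the flux through the other base determines $N(t,s)$ for $s$ later than the arrival of the first wave, up to a time which is sharp for a step input. For a uniform step on a three-dimensional brick this time is infinite and the identification is H\"older stable under a $C^2$ bound. In a smooth three-dimensional body of unknown shape, an explicit formula gives $N$ from the flux near the edge of a spreading heated region.

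\section{Introduction}
We consider the equation
\begin{equation}\label{eq:system}
w'=\int_0^t N(t,s)\Delta w(s)\D s ,
\end{equation}
where $w=w(x,t)$ and $x$ belongs to a bounded region $\Omega\subseteq\RR^d$. We call $w$ the temperature, although it may also be a concentration or the displacement of a viscoelastic body. The equation expresses the balance of energy when the flux is
\begin{equation}\label{eq:flux}
q(x,t)=-\int_0^t N(t,s)\nabla w(x,s)\D s .
\end{equation}
If $N$ depends only on $t-s$, this is the law of Gurtin and Pipkin~\cite{GP}. Concrete, curing resins and polymer glasses do not have this property. They \emph{age}: the response at time $t$ depends also on the age $s$ at which the load was applied (see~\cite{BJ,CDGP,Struik}). In the laboratory the function $N(t,s)$ is sampled by means of a series of tests, one for each loading age. A given body, however, goes through each age only once. So it matters, especially for nondestructive testing, whether \emph{one} experiment can give the whole kernel.

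For convolution kernels much is known. The usual approach leads to a nonlinear system for the pair $(w,N)$, which becomes linear after an initial interval~\cite{Guidetti}. Pandolfi found that two scalar measures of the flux reduce the whole problem to a linear deconvolution, first for a bar~\cite{P15} and then for $d>1$~\cite{P16}. His first measure is produced by an initial temperature. His second is produced by a boundary temperature $f_0(x)f_1(t)$, applied away from the instrument. The method was extended to weakly singular kernels in~\cite{AP} and to pairs of kernels in~\cite{P17}; see~\cite{AIW,KKNRW} for other methods. Recent papers recover the jet at $t=s$ of a space dependent convolution kernel from infinitely many experiments~\cite{CHS,GS}. We do not know of a uniqueness theorem, from one experiment, for an arbitrary function of two times.

Our starting point is~\cite{P16}. There the case $d>1$ is a difficulty to be overcome. For ageing materials it is what makes identification possible. We prove that finitely many measures of the kind used in~\cite{P16} never determine an ageing kernel (Theorem~\ref{th:no}). But if the flux is recorded as a function of the boundary point, \emph{either one} of the two experiments of~\cite{P16} can be sufficient by itself. The first is sufficient for a generic initial temperature, under a mild condition on the spectrum of $\Omega$ (Theorem~\ref{th:first}). We study the second in prisms (Theorems~\ref{th:second} and~\ref{th:stab}). There one step of the boundary temperature identifies the kernel for the loading ages which follow the first arrival. In a rectangle this lasts at most until a wave has travelled the length of the diagonal, while in a uniformly heated brick it lasts forever. Finally, we give an experiment for $d=3$ which does not need the shape of the body (Theorem~\ref{th:edge}).

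Some of the tools are classical. The similarity of smooth Volterra operators to powers of the integration operator goes back to Kalisch and Sakhnovich~\cite{Kalisch,Sakhnovich}; the form we need is proved in the Appendix. The category argument in Theorem~\ref{th:first} follows the pattern of the universality criterion~\cite{GE}, and relies on results of Lebeau and Robbiano~\cite{LR}. Theorem~\ref{th:edge} is a form of boundary determination, in the spirit of~\cite{KV}.

\subsection{The assumptions}
The time $T>0$ is finite and arbitrary. A \emph{kernel} is a real function $N$ of class $C^2$ on the triangle $0\le s\le t\le T$ such that $N(t,t)>0$. No monotonicity, analyticity or stability is assumed. We put
\[
c(t)=\sqrt{N(t,t)},\qquad \rho(t)=\int_0^t c(s)\D s .
\]
These are the speed of the waves and the distance they have travelled at time $t$. Both are unknown.

The region $\Omega$ is bounded and connected. Either its boundary is of class $C^\infty$ (we then say that $\Omega$ is smooth) or it is a prism $\omega\times(0,L)$, whose cross section $\omega\subseteq\RR^{d-1}$ is smooth or is a product of intervals. The body is heated on $\hat\Gamma$ and observed on $\tilde\Gamma$. These are nonempty relatively open subsets of $\partial\Omega$. In a prism they are the two bases.

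\section{Notations, description of the algorithm and results}
Let $A$ be the laplacian with domain $H^2(\Omega)\cap H^1_0(\Omega)$ and let $\{\phi_n\}$ be a real orthonormal basis of eigenfunctions, $A\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$. We write $\gamma_1$ for the outward normal derivative, $\Lambda$ for the Dirichlet-to-Neumann map of the Laplace equation and $\langle\cdot,\cdot\rangle$ for $L^2$ pairings. The space $L^2(a,b)$ is regarded as a subspace of $L^2$ of any larger interval. We use the operators
\[
(Iv)(t)=\int_0^t v(s)\D s,\qquad (Vv)(t)=\int_0^t\!\!\int_0^\sigma N(\sigma,s)v(s)\D s\D\sigma .
\]

An \emph{experiment} is a choice of the initial temperature $\xi\in L^2(\Omega)$ and of the boundary temperature $f\in L^2(\hat\Gamma\times(0,T))$, extended by zero to the rest of the boundary. A solution is a function $w\in L^2(\Omega\times(0,T))$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:weak}
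\langle w-\xi,\phi\rangle=\langle Vw,\Delta\phi\rangle-\langle Vf,\gamma_1\phi\rangle\qquad \forall\phi\in{\rm dom}\,A .
\end{equation}
Existence and uniqueness are seen in Section~\ref{sec:just}. By~(\ref{eq:weak}), $Vw$ is the sum of $A^{-1}(w-\xi)$ and of the harmonic extension of $Vf$. Hence the time integral of the outward flux~(\ref{eq:flux}) is
\begin{equation}\label{eq:Q}
Q=-\gamma_1(Vw)=-\Lambda Vf-\gamma_1A^{-1}(w-\xi).
\end{equation}
The \emph{record} of the experiment is the restriction of $Q$ to $\tilde\Gamma\times(0,T)$. A \emph{scalar measure} is a function $t\mapsto\langle Q(t),m\rangle$, with a smooth weight $m(x)$. Objects associated with a second kernel $\tilde N$ carry a tilde.

\begin{Theorem}\label{th:no}
Fix finitely many experiments, whose boundary temperatures are finite sums of products $f_0(x)f_1(t)$, and finitely many scalar measures for each of them. Then every kernel $N$ is a $C^2$ limit of kernels $\tilde N\ne N$ which give the same measures. In particular, when $d=1$ the fluxes at both ends in finitely many experiments never determine $N$.
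\end{Theorem}

So we use the whole record. The idea is that the temperature in the ageing body is obtained from a solution of the wave equation by an operator which acts \emph{only on time}. This operator is the same at all the points of $\tilde\Gamma$. Hence every weight $m$ gives a relation
\begin{equation}\label{eq:step1}
Uk_m=\langle Q,m\rangle ,
\end{equation}
where $U$ is an unknown linear operator and $k_m$ is computed from the wave equation, without knowledge of $N$. The algorithm has two steps.
\begin{enumerate}
\item Solve the linear equations~(\ref{eq:step1}) for $U$.
\item Solve for $N$ the linear equations $VU=UI^2$, that is
\begin{equation}\label{eq:step2}
\int_0^tN(t,s)(U\varphi)(s)\D s=\frac{\D}{\D t}(UI^2\varphi)(t).
\end{equation}
\end{enumerate}
The main point is whether the functions $k_m$ produced by one experiment are complete.

\paragraph{The first measure.} Here $f=0$. We assume that
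\begin{equation}\label{eq:spec}
\limsup_{r\to+\infty}\frac1r\,\#\{\mbox{distinct values }\lambda_n\le r\}=+\infty .
\end{equation}
By Weyl's law this holds when $d\ge2$ and the multiplicity of $\lambda_n$ is $o(\lambda_n^{d-1})$. In particular it holds when $d\ge 2$ and the spectrum is simple, which is a generic property of $\Omega$~\cite{Uhlenbeck}.

As stressed in~\cite{P16}, an initial temperature is useful only if it can be prepared. An ageing material is often formed by the setting of a melt. We model this by assuming that for $t<0$ the body obeys the Fourier law, with known diffusivity, and that this phase leaves no memory. We heat the melt through $\hat\Gamma$:
\begin{equation}\label{eq:melt}
v'=\Delta v\ \ (-2<t<0),\qquad v(-2)=0,\qquad v=g\ \mbox{ on }\hat\Gamma\times(-2,-1),
\end{equation}
with $v=0$ on the rest of $\partial\Omega\times(-2,0)$. Then $\xi=v(0)$.

\begin{Theorem}\label{th:first}
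Let $\Omega$ be smooth and satisfy~(\ref{eq:spec}), and let $\hat\Gamma$, $\tilde\Gamma$ be arbitrary. There is a dense $G_\delta$ set $\mathcal G\subseteq L^2(\Omega)$ with the following property. If $\xi\in\mathcal G$ and $f=0$ then, for every $T$, two kernels with the same record coincide for $0\le s\le t\le T$. Moreover, the inputs $g$ in~(\ref{eq:melt}) such that $v(0)\in\mathcal G$ form a dense $G_\delta$ subset of $L^2(\hat\Gamma\times(-2,-1))$.
\end{Theorem}
Note that $\mathcal G$ depends neither on the kernels nor on $T$.

\paragraph{The second measure.} Let $d\ge2$ and
\[
\Omega=\omega\times(0,L),\quad \hat\Gamma=\omega\times\{0\},\quad\tilde\Gamma=\omega\times\{L\},\quad \xi=0,\quad f=f_0(x)f_1(t).
\]
Here $f_0\in L^2(\omega)$ is known, and $f_1\in L^2(0,T)$ is any function with $0\in{\rm supp}\,f_1$. Let $\EE$ be the set of the numbers $\eta>0$ such that $\eta^2$ is a Dirichlet eigenvalue of $-\Delta$ in $\omega$ whose eigenspace is not orthogonal to $f_0$. We put
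\[
D_*=\sup\bigl\{D\ge0:\ \{\cos\eta p\}_{\eta\in\EE}\mbox{ is complete in }L^2(0,D)\bigr\}\in[0,+\infty].
\]
This is the completeness radius of Beurling and Malliavin~\cite{BM}. We assume $\rho(T)>L$ and we denote by $t_L=\rho^{-1}(L)$ the time of the first arrival.

\begin{Theorem}\label{th:second}
In this experiment the following holds.
\begin{enumerate}
\item[(i)] Let $\rho(T)^2\le L^2+D_*^2$. If the pairs $(N,f_1)$ and $(\tilde N,\tilde f_1)$ give the same record, then $N=\tilde N$ for $t_L\le s\le t\le T$. So $f_1$ need not be known.
\item[(ii)] Let $\rho(T)^2>L^2+D_*^2$ and $f_1=1$. Then there is a kernel which gives the same record for the same input, and which differs from $N$ on that triangle.
\item[(iii)] For every $s\in(0,t_L)$ there is a kernel $\tilde N$ which gives the same record for the same input, with $\tilde N(\cdot,s)\ne N(\cdot,s)$.
\end{enumerate}
\end{Theorem}

If $d=2$ and $\omega=(0,l)$ then $D_*\le l$, with equality when all the sine coefficients of $f_0$ are nonzero. The critical distance is then the diagonal $\sqrt{L^2+l^2}$.

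A nonzero entire function of exponential type has $O(r)$ zeros of modulus at most $r$. Hence $D_*=+\infty$ when the counting function of $\EE$ is not $O(r)$. This is the case if $d\ge3$, $\omega$ satisfies~(\ref{eq:spec}) and $f_0$ is orthogonal to no eigenspace. It is also the case in the simplest experiment of all.

\begin{Theorem}\label{th:stab}
Let $d=3$, $\omega=(0,l_1)\times(0,l_2)$ and $f_0=1$. Then $D_*=+\infty$. For the step input $f_1=1$, and for every $T$ with $\rho(T)>L$,
\[
\max_{t_L\le s\le t\le T}|N(t,s)-\tilde N(t,s)|\le C\,\|Q-\tilde Q\|^{1/18}_{L^2(\tilde\Gamma\times(0,T))}.
\]
The constant depends on $\Omega$, $T$, $N$ and on a bound for $\|\tilde N\|_{C^2}$.
\end{Theorem}
We have not tried to optimize the exponent. We do not claim stability in Theorem~\ref{th:first}, and we leave open the study of the second measure in bodies of general shape.

\paragraph{A measure for a body of unknown shape.} Let $d=3$, let $\Omega$ be smooth and let $\hat\Gamma$ be a region of $\partial\Omega$ bounded by a smooth curve $\partial\hat\Gamma$. Let $\vartheta:{\rm cl}\,\hat\Gamma\to[0,T]$ be Lipschitz, with $\vartheta(\partial\hat\Gamma)=[0,T]$. We switch on the point $x\in\hat\Gamma$ at time $\vartheta(x)$, so that $f(x,t)=1$ if $t>\vartheta(x)$ and $f(x,t)=0$ otherwise. We put
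\[
M(t,s)=(V1_{(s,T)})(t),\qquad\mbox{so that}\qquad N=-\partial_s\partial_tM\quad(s<t).
\]
Let $\delta(x)={\rm dist}(x,\hat\Gamma)$. For $x_0\in\partial\hat\Gamma$ the instrument occupies the set
\[
S_\epsilon=\{x\in\partial\Omega:\ |x-x_0|<2\epsilon,\ \delta(x)>\epsilon\},
\]
which is never heated.

\begin{Theorem}\label{th:edge}
In this experiment, for every $\xi\in L^2(\Omega)$ and every kernel there is a constant $C$ such that, for $x_0\in\partial\hat\Gamma$, small $\epsilon$ and a.e.\ $t$,
\[
\left|M(t,\vartheta(x_0))-\frac{\pi}{|S_\epsilon|}\int_{S_\epsilon}\delta(x)Q(x,t)\D\sigma\right|\le C\sqrt\epsilon .
\]
\end{Theorem}
So the flux near $\partial\hat\Gamma$ determines $N$ on the whole triangle, even if $\xi$ and the rest of the body are unknown. Since $|S_\epsilon|$ is of order $\epsilon^2$, an error $e$ in $Q(\cdot,t)$ changes the average by at most $C\|e\|_{L^2(S_\epsilon)}$, uniformly in $\epsilon$.

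\section{Justification of the algorithm}\label{sec:just}
The following lemma is proved in the Appendix.

\begin{Lemma}\label{le:T}
For every kernel there are a continuous function $a>0$ and a bounded real function $K$ such that the operator
\[
(\TT\varphi)(t)=a(t)\varphi(\rho(t))+\int_0^{\rho(t)}K(t,r)\varphi(r)\D r
\]
satisfies $\TT1=1$ and $V\TT=\TT I^2$.
\end{Lemma}
Up to a change of variable, $\TT$ is a Volterra operator of the second kind. So it is an isomorphism of $L^2(0,\rho(T))$ onto $L^2(0,T)$, and $\TT\varphi$ vanishes on $(0,t)$ if and only if $\varphi$ vanishes on $(0,\rho(t))$. We apply $\TT$ also to functions defined on longer intervals, by restricting them.

We use the following observation, which is immediate from~(\ref{eq:weak}) and~(\ref{eq:Q}).
\begin{quote}
$(*)$ Let $S$ be an isomorphism which acts on the time variable, with $SV_1=V_2S$. If $\xi\ne0$, let also $S1=1$. Then $w$ is a solution for $(V_1,\xi,f)$ if and only if $Sw$ is a solution for $(V_2,\xi,Sf)$, and $Q_2=SQ_1$.
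\end{quote}

When $N=1$ we have $V=I^2$, and~(\ref{eq:weak}) is the wave equation with zero initial velocity. It has a unique solution, which is continuous with values in $L^2(\Omega)$~\cite{Lions}. (In a prism with axial coordinate $y$, the required estimate of the normal derivative on $\hat\Gamma$ is given by the multiplier $(L-y)\partial_y$.) By $(*)$, problem~(\ref{eq:weak}) has a unique solution for every kernel, and
\begin{equation}\label{eq:transm}
w=\TT w^0\in L^\infty(0,T;L^2(\Omega)),\qquad Q=\TT Q^0 .
\end{equation}
Here $w^0$ and $Q^0$ refer to the wave equation with data $\xi$ and $\TT^{-1}f$. We denote its time variable by $r$.

\subsection{Perturbations which cannot be seen}
\begin{Lemma}\label{le:gauge}
Let $\beta\in C^2[0,T]$ vanish near $T$. There are kernels $\tilde N$, arbitrarily close to $N$ in $C^2$, and corresponding functions $\alpha$ with these properties. First, $\tilde N(\cdot,s)\ne N(\cdot,s)$ whenever $\beta(s)\neq0$. Second,
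\[
\tilde Q(t)=Q(t)+\alpha(t)\int_0^T\beta(s)Q(s)\D s
\]
in every experiment such that $\int_0^T\beta f\D s=0$ and $\xi\int_0^T\beta\D s=0$.
\end{Lemma}
\Proof Take $\alpha\in C_0^\infty(0,T)$, $\alpha\ne0$, supported strictly to the right of ${\rm supp}\,\beta$. Put $Sv=v+\langle v,\beta\rangle\alpha$. Since $\langle\alpha,\beta\rangle=\langle V\alpha,\beta\rangle=0$, we have $S^{-1}v=v-\langle v,\beta\rangle\alpha$ and
\[
SVS^{-1}v=Vv+\langle v,V^*\beta\rangle\alpha-\langle v,\beta\rangle V\alpha .
\]
This is the operator $\tilde V$ of
\[
\tilde N(t,s)=N(t,s)+\alpha'(t)(V^*\beta)(s)-(V\alpha)'(t)\beta(s).
\]
The added terms vanish for $s\ge t$, and they are small with $\alpha$. They are of class $C^2$. In fact $(V\alpha)'=\int_0^tN(t,s)\alpha(s)\D s$, and
\begin{equation}\label{eq:Vstar}
(V^*\beta)(s)=\int_s^TN(t,s)\int_t^T\beta(\sigma)\D\sigma\D t
\end{equation}
is of class $C^2$ as soon as $\beta$ is continuous. The operator $V$ is similar to $I^2$, so it has no eigenvectors. Hence $\alpha$ and $V\alpha$ are linearly independent, and so are their derivatives. This gives the first property. The second follows from $(*)$, since $Sf=f$.\fine

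\noindent{\bf\underline{Proof of Theorem~\ref{th:no}}.} Choose $\beta\in C_0^\infty(0,T)$, $\beta\ne0$, orthogonal to $1$, to all the functions $f_1$ and to all the scalar measures. These are finitely many conditions. Then apply Lemma~\ref{le:gauge}.\fine

\subsection{The first measure}
When $f=0$, formula~(\ref{eq:Q}) for the wave equation gives
\begin{equation}\label{eq:Q0}
Q^0_\xi(r)=\sum_{n=1}^{+\infty}\frac{\xi_n}{\lambda_n^2}(\cos\lambda_nr-1)\gamma_1\phi_n,\qquad\xi_n=\langle\xi,\phi_n\rangle .
\end{equation}
The map $\xi\mapsto Q^0_\xi$ is continuous from $L^2(\Omega)$ to $C([0,R];L^2(\partial\Omega))$ for every $R$. We define $\mathcal G$ as the set of those $\xi$ for which the functions
\[
k_m=\langle Q^0_\xi,m\rangle,\qquad m\in L^2(\tilde\Gamma),
\]
are dense in $L^2(0,R)$ for every positive integer $R$.

\paragraph{The elements of $\mathcal G$ identify every kernel.} By~(\ref{eq:transm}), equation~(\ref{eq:step1}) holds with $U=\TT$. Let two kernels have the same record and take $R$ larger than $\rho(T)$ and $\tilde\rho(T)$. Then $\TT=\tilde\TT$ on a dense subset of $L^2(0,R)$, hence everywhere. So $V\TT=\TT I^2=\tilde V\TT$. Since $\TT$ is onto, $N=\tilde N$.

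\paragraph{The set $\mathcal G$ is large.} We first show that only few eigenfunctions can have their normal derivatives in a given finite dimensional space. We use the interpolation inequality of~\cite{LR}. There are $C>0$ and $\mu\in(0,1)$ such that every harmonic function $\Phi\in H^2(\Omega\times(-2,2))$ which vanishes on $\partial\Omega\times(-2,2)$ satisfies
\begin{equation}\label{eq:LR}
\|\Phi\|_{L^2(\Omega\times(-1,1))}\le C\|\Phi\|^{1-\mu}_{H^1(\Omega\times(-2,2))}\|\gamma_1\Phi\|^{\mu}_{L^2(\tilde\Gamma\times(-2,2))}.
\end{equation}

\begin{Lemma}\label{le:count}
Let $X\subseteq L^2(\tilde\Gamma)$ be a finite dimensional subspace. The number of indices $j$ such that $\lambda_j\le r$ and $\gamma_1\phi_j|_{\tilde\Gamma}\in X$ is $O(r)$.
\end{Lemma}
\Proof Let $r\ge1$, let $n\ge 1$ be this number and let $p\ge\max\{1,\dim X\}$ be a fixed integer. Take the integer $k$ with $kp<n\le(k+1)p$. The sums below run over the $n$ indices. There are numbers $c_j$ with $\sum c_j^2=1$ and
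\[
\sum c_j\lambda_j^i\gamma_1\phi_j=0\quad\mbox{on }\tilde\Gamma,\qquad0\le i<k,
\]
because these are at most $kp$ scalar conditions. The function $\Phi(x,y)=\sum c_je^{\lambda_jy}\phi_j(x)$ is harmonic, and
\[
\|\Phi\|_{L^2(\Omega\times(-1,1))}\ge1,\qquad\|\Phi\|_{H^1(\Omega\times(-2,2))}\le Cre^{2r}.
\]
The function $y\mapsto\gamma_1\Phi(\cdot,y)\in L^2(\tilde\Gamma)$ is entire and has a zero of order at least $k$ at the origin. Its norm is at most $C\|A\Phi(\cdot,y)\|\le Cr^2e^{r|y|}$. By the Schwarz lemma in the disc $|y|\le4$, its norm is at most $Cr^2e^{4r}2^{-k}$ for $|y|\le2$. Now~(\ref{eq:LR}) gives $1\le Cr^2e^{4r}2^{-\mu k}$. Hence $k=O(r)$ and $n=O(r)$.\fine

\begin{Lemma}\label{le:baire}
Let $\mathcal F$ be the linear span of the $\phi_n$. Let $\PP$ be a bounded operator from a Banach space $Z$ to $L^2(\Omega)$, such that $\mathcal F\subseteq\PP Z$ and $\PP^{-1}\mathcal F$ is dense in $Z$. Then $\PP^{-1}\mathcal G$ is a dense $G_\delta$ subset of $Z$.
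\end{Lemma}
\Proof For a positive integer $R$ and a ball $B$ from a countable base of $L^2(0,R)$, put
\[
O_{R,B}=\{g\in Z:\ \langle Q^0_{\PP g},m\rangle\in B\ \mbox{ for some }m\in L^2(\tilde\Gamma)\}.
\]
These sets are open and their intersection is $\PP^{-1}\mathcal G$. By the Baire theorem it is sufficient to show that every $g\in\PP^{-1}\mathcal F$ belongs to the closure of $O_{R,B}$.

Let $X\subseteq L^2(\tilde\Gamma)$ be spanned by the normal derivatives of the finitely many eigenfunctions which appear in $\PP g$. Let $\mathcal J$ be the set of the indices $n$ with $\gamma_1\phi_n|_{\tilde\Gamma}\notin X$. The space $X^\perp$ is not a countable union of closed hyperplanes. So there is $m\in X^\perp$ with $\langle\gamma_1\phi_n,m\rangle\neq0$ for every $n\in\mathcal J$. This weight does not see $\PP g$: by~(\ref{eq:Q0}), $\langle Q^0_{\PP g},m\rangle=0$.

The functions $\cos\lambda_nr-1$, $n\in\mathcal J$, are complete in $L^2(0,R)$. Indeed, let $\psi$ be orthogonal to them. The entire function $\lambda\mapsto\int_0^R\psi(r)(\cos\lambda r-1)\D r$ has exponential type. By~(\ref{eq:spec}) and Lemma~\ref{le:count}, the counting function of its zeros is not $O(r)$, so it vanishes identically. Letting $\lambda\to+\infty$ we get $\int\psi=0$, and then $\psi=0$.

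By~(\ref{eq:Q0}) there is then $\xi'\in\mathcal F$ with $\langle Q^0_{\xi'},m\rangle\in B$. Write $\xi'=\PP g'$. For every $\epsilon>0$,
\[
\langle Q^0_{\PP(g+\epsilon g')},m/\epsilon\rangle=\langle Q^0_{\xi'},m\rangle\in B .
\]
So $g+\epsilon g'\in O_{R,B}$.\fine

The first statement of Theorem~\ref{th:first} follows when $\PP$ is the identity.

\paragraph{The preparation of the initial temperature.} Let $\PP g=v(0)$, with $v$ as in~(\ref{eq:melt}). This operator is bounded, since the heat equation evolves freely on $(-1,0)$. We recall from~\cite{LR} that, for every $\tau>0$, every $\zeta\in L^2(\Omega)$ can be steered to zero in time $\tau$ by a Dirichlet control in $L^2(\hat\Gamma\times(0,\tau))$ of norm at most $C_\tau\|\zeta\|$.

If $g$ steers $\phi_n$ to zero during $(-2,-1)$, then $\PP g=-e^{-2\lambda_n^2}\phi_n$. So $\mathcal F$ is contained in the range of $\PP$.

Next, the inputs which vanish on some interval $(-1-2\tau,-1)$ are dense. Take such an input, and let $\zeta=v(-1-\tau)\in L^2(\Omega)$. Let $\zeta_p$ be the sum of the terms of index $n>p$ in the expansion of $\zeta$. Add to the input a control which steers $\zeta_p$ to zero during $(-1-\tau,-1)$, with norm at most $C_\tau\|\zeta_p\|$. The new input belongs to $\PP^{-1}\mathcal F$, and it tends to the old one as $p\to+\infty$. So Lemma~\ref{le:baire} applies, and Theorem~\ref{th:first} is proved.\fine

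\subsection{The second measure}
Put $h=\TT^{-1}f_1$, so that $0\in{\rm supp}\,h$, and
\[
U\varphi=\TT(h*\varphi).
\]
Convolution commutes with $I$, hence $VU=UI^2$. For the step input, $h=1$ and $U=\TT I$.

Let $e$ be a normalized Dirichlet eigenfunction of $-\Delta$ in $\omega$, with eigenvalue $\eta^2$. The component of $w^0$ along $e$ is $\langle f_0,e\rangle v(y,r)$, where $v$ has zero initial data and
\[
v_{rr}=v_{yy}-\eta^2v,\qquad v(0,r)=h(r),\qquad v(L,r)=0 .
\]
Let $\zeta$ be the Laplace variable and $\kappa=\sqrt{\zeta^2+\eta^2}$. The transform of $v$ is $\hat h\sinh\kappa(L-y)/\sinh\kappa L$. So, by~(\ref{eq:transm}), on $\tilde\Gamma$ we have
\begin{equation}\label{eq:modes}
\langle Q,e\rangle=\langle f_0,e\rangle\,Uk_\eta,\qquad
\hat k_\eta=\frac{\kappa}{\zeta^2\sinh\kappa L}=\frac2{\zeta^2}\sum_{j\ge0}\kappa e^{-L_j\kappa},
\end{equation}
where $L_j=(2j+1)L$. Knowing the record is the same as knowing $Uk_\eta$ for $\eta\in\EE$.

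\paragraph{The functions $k_\eta$.} We reduce them to Bessel functions by an operator which does not depend on $\eta$. Fix $R>L$ and put $D=\sqrt{R^2-L^2}$. For $n\in\mathbb Z$, let $H^n_+(a,b)$ be the space of the restrictions to $(-\infty,b)$ of the elements of $H^n(\RR)$ supported in $[a,+\infty)$. Differentiation is an isomorphism of $H^n_+$ onto $H^{n-1}_+$, with inverse $I$. Put
\[
j_\eta(\tau)=J_0(\eta\sqrt\tau)\quad(\tau>0),\qquad j_\eta(\tau)=0\quad(\tau<0).
\]

\begin{Lemma}\label{le:B}
There is an operator $\BB$, which is an isomorphism of $H^n_+(0,D^2)$ onto $H^n_+(L,R)$ for every $n$, such that $k_\eta=\BB j_\eta$ for every $\eta$. If $H\in C^\infty[0,D^2]$ vanishes near $D^2$, then $(\BB^{-1})^*H$ belongs to $C^\infty[L,R]$ and vanishes near $R$ (the adjoint is taken in $L^2$).
\end{Lemma}
\Proof For $y>0$, the function $r\mapsto j_\eta(r^2-y^2)$, $r>0$, has the Laplace transform $e^{-y\kappa}/\kappa$. We differentiate twice in $y$. The distribution $(4y^2j_\eta''-2j_\eta')(r^2-y^2)$ has then the transform $\kappa e^{-y\kappa}$. By~(\ref{eq:modes}), $k_\eta=\BB j_\eta$, where
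\[
\BB g=I^2\Bigl[\sum_{j\ge0}(8L_j^2g''-4g')(r^2-L_j^2)\Bigr]=I^2\bigl[(\nu*g'')(r^2-L^2)\bigr]
\]
and
\[
\nu=\sum_{j\ge0}\bigl(8L_j^2\delta_{\tau_j}-4\cdot1_{(\tau_j,+\infty)}\D\tau\bigr),\qquad\tau_j=L_j^2-L^2 .
\]
The measure $\nu-8L^2\delta_0$ has no atom at $0$. Its total variation with the weight $e^{-b\tau}$ tends to zero as $b\to+\infty$. So the Neumann series gives a measure on $[0,+\infty)$ which is the convolution inverse of $\nu$. Thus $\BB$ is the composition of two differentiations, an invertible convolution, a change of variable which is smooth for $r>0$, and two integrations. This proves the first statement.

To compute $(\BB^{-1})^*H$ we convolve $H$ with the reflection of $\nu^{-1}$, integrate twice from the right, change variable and differentiate twice. Each operation preserves smoothness and vanishing near the right end.\fine

For $H\in L^2(0,D^2)$ we put
\begin{equation}\label{eq:hankel}
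F_H(\eta)=\langle H,j_\eta\rangle=\frac1\pi\int_{\RR^2}H(|x|^2)e^{-i\eta x_1}\D x .
\end{equation}
This is an even entire function of exponential type at most $D$, bounded on $\RR$. By the Plancherel theorem in $\RR^2$ it belongs to $L^2(\RR)$, and it is zero only if $H=0$. By the Paley--Wiener theorem it is the cosine transform of an element of $L^2(0,D)$. Hence, if $D<D_*$ and $F_H=0$ on $\EE$, then $H=0$. With Lemma~\ref{le:B} we get:
\begin{equation}\label{eq:complete}
\{k_\eta\}_{\eta\in\EE}\ \mbox{ is complete in }L^2(L,R)\ \mbox{ if }\ L<R<R_*:=\sqrt{L^2+D_*^2}.
\end{equation}

\noindent{\bf\underline{Proof of Theorem~\ref{th:second}}.} (i) We have $L<\rho(T)\le R_*$. Let $T'\le T$ be such that $\rho(T')<R_*$ and $\tilde\rho(T')<R_*$. By~(\ref{eq:modes}) and~(\ref{eq:complete}),
\begin{equation}\label{eq:UU}
U\varphi=\tilde U\varphi\quad\mbox{on }(0,T')
\end{equation}
for every locally square integrable $\varphi$ which vanishes on $(0,L)$.

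Take $\varphi=1_{(r,+\infty)}$ with $r\ge L$. The support of $h*\varphi=(Ih)(\cdot-r)$ starts at $r$. So $U\varphi$ vanishes on $(0,T')$ if and only if $r\ge\rho(T')$. The same holds for $\tilde U$ and $\tilde\rho$. Hence
\[
\max\{\rho(T'),L\}=\max\{\tilde\rho(T'),L\}.
\]
If $\tilde\rho$ reached $R_*$ at a time $T''<T$, we would get $\rho(T'')=R_*$ by letting $T'\uparrow T''$. This is impossible. So~(\ref{eq:UU}) holds for every $T'<T$, hence on $(0,T)$.

The function $I^2\varphi$ vanishes on $(0,L)$ when $\varphi$ does. Therefore
\[
VU\varphi=UI^2\varphi=\tilde UI^2\varphi=\tilde VU\varphi .
\]
By the Titchmarsh convolution theorem, convolution with $h$ has dense range in $L^2(L,\rho(T))$. So the functions $U\varphi$ are dense in $L^2(t_L,T)$. It follows that $V=\tilde V$ on this space, which is the assertion.

(ii) Let $R=\rho(T)$, so that $D>D_*$. For $D_1\in(D_*,D)$ there is a nonzero real function in $L^2(0,D_1)$ which is orthogonal to $\cos\eta p$ for all $\eta\in\EE$. We extend it evenly and convolve it with an even mollifier of small support. Its Fourier transform $F\ne0$ is even, real and rapidly decreasing on $\RR$, and it vanishes on $\EE$. Moreover $|F(\eta)|\le Ce^{D'|{\rm Im}\,\eta|}$ for some $D'<D$.

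For $z\in\mathbb C^2$ we have $|{\rm Im}\sqrt{z_1^2+z_2^2}|\le|{\rm Im}\,z|$. By the Paley--Wiener theorem in $\RR^2$, $F(|z|)$ is then the Fourier transform of a smooth radial function supported in $|x|\le D'$. A smooth radial function is a smooth function of $|x|^2$. So $F=F_H$, with $H\in C^\infty[0,D^2]$ vanishing near $D^2$.

By Lemma~\ref{le:B}, $\psi=(\BB^{-1})^*H$ is smooth on $[L,R]$, nonzero, and vanishes near $R$. It is orthogonal to $k_\eta$ for $\eta\in\EE$. We extend it smoothly to $[0,R]$ with $\psi(0)=0$. Then $\psi'$ is orthogonal to $1$ and to every $Ik_\eta$, $\eta\in\EE$. Put
\[
\beta=(\TT^{-1})^*\psi' .
\]
This function vanishes near $T$, and it does not vanish identically on $(t_L,T)$. It is orthogonal to $\TT1=f_1$ and to $\TT Ik_\eta=Uk_\eta$, $\eta\in\EE$. So $\int\beta f\D t=0$, and $\int\beta Q\D t=0$ on $\tilde\Gamma$.

Finally, $\psi'=(I^*)^4\psi^{(5)}$ and $(\TT^{-1})^*(I^*)^2=V^*(\TT^{-1})^*$. So $\beta$ is in the range of $(V^*)^2$, and $\beta\in C^2[0,T]$ by~(\ref{eq:Vstar}). Lemma~\ref{le:gauge} gives the required kernel.

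(iii) The record vanishes on $(0,t_L)$. Apply Lemma~\ref{le:gauge} with a function $\beta\in C_0^\infty(0,t_L)$ which is orthogonal to $f_1$ and satisfies $\beta(s)\ne0$.\fine

\paragraph{Stability in a brick.} We prove Theorem~\ref{th:stab}. Now $\EE$ consists of the numbers
\[
\eta_{jk}=\pi\sqrt{j^2/l_1^2+k^2/l_2^2},\qquad j,k\mbox{ odd}.
\]
The corresponding coefficient of $f_0$ is a constant multiple of $1/(jk)$, so it is at least ${\rm const}\cdot\eta_{jk}^{-2}$.

Given a large $\eta$, take the largest odd $j$ with $\eta_{j1}\le\eta$, and then the largest odd $k$ with $\eta_{jk}\le\eta$. We have $k=O(\sqrt\eta)$ and $\eta^2-\eta_{jk}^2=O(k)$. So ${\rm dist}(\eta,\EE)=O(\eta^{-1/2})$. In particular the counting function of $\EE$ is not $O(r)$, and $D_*=+\infty$.

Fix $R$ larger than $\rho(T)$ and $\tilde\rho(T)$. We claim that the functions~(\ref{eq:hankel}) satisfy
\begin{equation}\label{eq:sampling}
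\sup_{\eta\in\RR}\frac{|F_H(\eta)|}{1+\eta^2}\le C\sup_{\eta\in\EE}\frac{|F_H(\eta)|}{1+\eta^2}.
\end{equation}
This is the usual compactness argument of sampling theory. If the claim is false, there is a sequence $F_n$ for which the left side is $1$ and the supremum on $\EE$ tends to zero. The Phragm\'en--Lindel\"of principle, applied to $F_n(\eta)/(\eta\pm i)^2$ in the two half planes, gives
\[
|F_n(\eta)|\le(1+|\eta|)^2e^{D|{\rm Im}\,\eta|}.
\]
By the Cauchy estimates, the functions $F_n(\eta)/(1+\eta^2)$ are uniformly Lipschitz on $\RR$. Since ${\rm dist}(\eta,\EE)\to0$, for large $n$ their modulus is less than $1/2$ outside a fixed bounded interval. So a subsequence of $F_n$ converges locally uniformly to a nonzero entire function of exponential type which vanishes on $\EE$. This is impossible, and~(\ref{eq:sampling}) is proved.

Let $g\in H^4_+(0,D^2)$. We extend it to the right, with compact support and comparable norm. Then $G(x)=g(|x|^2)$ belongs to $H^4(\RR^2)$ and $\int(1+|z|^2)|\hat G(z)|\D z\le C\|g\|_{H^4}$. The Parseval identity and~(\ref{eq:sampling}) give
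\[
|\langle H,g\rangle|\le C\|g\|_{H^4}\sup_{\eta\in\EE}\frac{|\langle H,j_\eta\rangle|}{1+\eta^2}.
\]
For fixed $t$, we apply this to the function $H$ which represents the bounded functional $g\mapsto((U-\tilde U)\BB g)(t)$. By~(\ref{eq:modes}) the supremum is at most $C\|Q(t)-\tilde Q(t)\|_{L^2(\tilde\Gamma)}$, for a.e.\ $t$. Let $\theta=\|Q-\tilde Q\|_{L^2(\tilde\Gamma\times(0,T))}$. Using Lemma~\ref{le:B} we get
\[
\|(U-\tilde U)\varphi\|\le C\theta\|\varphi\|_{H^4},\qquad\varphi\in H^4_+(L,R).
\]
We may assume that $\theta$ is small. Put $E=V-\tilde V$. Then $EU=(U-\tilde U)I^2-\tilde V(U-\tilde U)$, and $U=\TT I$. Hence
\begin{equation}\label{eq:E1}
\|E\TT\varphi\|\le C\theta\|\varphi\|_{H^5},\qquad\varphi\in H^5_+(L,R).
\end{equation}

Two integrations by parts show that
\[
(Vv)(t)=c(t)^2(I^2v)(t)+\int_0^t\Bigl[\partial_s^2\int_s^tN(\sigma,s)\D\sigma\Bigr](I^2v)(s)\D s .
\]
So $\|\tilde Vv\|\le C\|I^2v\|\le C'\|Vv\|$. Since $V\TT=\TT I^2$, we have also
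\begin{equation}\label{eq:E2}
\|E\TT\varphi\|\le C\|I^2\varphi\|.
\end{equation}
Let $\varphi\in L^2(L,R)$ and let $\varphi_\epsilon$ be its convolution with a mollifier supported in $(0,\epsilon)$. Then $\|\varphi_\epsilon\|_{H^5}\le C\epsilon^{-5}\|\varphi\|$ and $\|I^2(\varphi-\varphi_\epsilon)\|\le C\epsilon\|\varphi\|$. By~(\ref{eq:E1}) and~(\ref{eq:E2}), the norm of $E$ on $L^2(t_L,T)$ is at most $C(\theta\epsilon^{-5}+\epsilon)$. Hence it is at most $C\theta^{1/6}$.

Finally, fix a point of the triangle $t_L\le s\le t\le T$. Take nonnegative bump functions $\chi_1(s)$, $\chi_2(t)$ of width $\epsilon$ and integral $1$, whose product is supported in the triangle, within distance $C\epsilon$ of the point. Then
\[
\Bigl|\iint(N-\tilde N)\chi_1\chi_2\D s\D t\Bigr|=|\langle E\chi_1,\chi_2'\rangle|\le C\theta^{1/6}\epsilon^{-2}.
\]
Since $N-\tilde N$ is Lipschitz, its modulus at the point is at most $C(\epsilon+\theta^{1/6}\epsilon^{-2})$. Minimizing in $\epsilon$ we get the bound $C\theta^{1/18}$.\fine

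\subsection{The measure near the edge of the heated region}
We prove Theorem~\ref{th:edge}. On the smooth surface $\partial\Omega$, $\Lambda$ is a classical pseudodifferential operator of order one, with the principal symbol of $\sqrt{-\Delta_{\partial\Omega}}$ (see~\cite{LU}). So, off the diagonal, the integral kernel of $-\Lambda$ is
\[
\frac1{2\pi|x-y|^3}+O\bigl(|x-y|^{-2}\bigr).
\]
We have $(Vf)(y,t)=M(t,\vartheta(y))$ on $\hat\Gamma$, and this function is Lipschitz in $y$, uniformly in $t$. If $x\in S_\epsilon$ and $y\in\hat\Gamma$, then $|x-y|>\epsilon$ and $|y-x_0|\le3|x-y|$. Therefore
\[
-(\Lambda Vf)(x,t)=\frac{M(t,\vartheta(x_0))}{2\pi}\int_{\hat\Gamma}\frac{\D\sigma(y)}{|x-y|^3}+O(|\log\epsilon|).
\]

To compute the integral, project a fixed small neighbourhood of the point of $\partial\hat\Gamma$ nearest to $x$ on the tangent plane at that point. The rest of $\hat\Gamma$ contributes $O(1)$. The projection changes the integrand by $O(|x-y|^{-2})$. The image of $\hat\Gamma$ differs from a half plane $\{y_1<0\}$ by a subset of $\{|y_1|\le Cy_2^2\}$. Both errors contribute $O(|\log\epsilon|)$. The image of $x$ is $(\delta',0)$, with $\delta'=\delta(x)+O(\epsilon^2)$, and the integral over the half plane equals $2/\delta'$. Hence
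\[
-\pi\delta(x)(\Lambda Vf)(x,t)=M(t,\vartheta(x_0))+O(\epsilon|\log\epsilon|),\qquad x\in S_\epsilon .
\]

By~(\ref{eq:transm}), the other term $\gamma_1A^{-1}(w-\xi)$ in~(\ref{eq:Q}) is bounded in $H^{1/2}(\partial\Omega)\subseteq L^4(\partial\Omega)$, uniformly in $t$. By the H\"older inequality its contribution to the weighted average is at most $C\epsilon|S_\epsilon|^{-1/4}\le C\sqrt\epsilon$.\fine

\section{Appendix: the operator $\TT$}
We prove Lemma~\ref{le:T}. For real $\lambda$, let $z(t,\lambda)$ solve $z=1-\lambda^2Vz$, and put $p(t,\lambda)=\int_0^tN(t,s)z(s,\lambda)\D s$. Both functions are even in $\lambda$, and
\[
z'=-\lambda^2p,\qquad p'=c^2z+\int_0^tN_t(t,s)z(s)\D s,\qquad z(0)=1,\quad p(0)=0 .
\]
As in MacCamy's trick, we solve the second equation for $z$. Its resolvent kernel is of class $C^1$, so we can integrate by parts the term which contains $p'$. We get
\[
p'=c^2z+b_0(t)p+\int_0^tB_0(t,s)p(s)\D s ,
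\]
where $b_0$ and $B_0$ are continuous and do not depend on $\lambda$.

Put $Y=z+i\lambda p/c$ and $Y^o(t,\lambda)=Y(t,\lambda)-Y(t,-\lambda)=2i\lambda p/c$. Then
\begin{equation}\label{eq:Y}
Y'=i\lambda cY+b(t)Y^o+\int_0^tB(t,s)Y^o(s)\D s,\qquad Y(0)=1,
\end{equation}
with $b=(b_0-c'/c)/2$ and $B(t,s)=B_0(t,s)c(s)/(2c(t))$. Written for $\lambda$ and $-\lambda$, this is a linear Volterra system, so its solution is unique. We look for it in the form
\[
Y(t,\lambda)=a(t)e^{i\lambda\rho(t)}+\int_{\RR}k(t,r)e^{i\lambda r}\D r,\qquad a(t)=\exp\int_0^tb(s)\D s .
\]
Put $k^o(t,r)=k(t,r)-k(t,-r)$. By variation of constants, (\ref{eq:Y}) holds if
\begin{equation}\label{eq:k}
k(t,r)=k_0(t,r)+\int_0^t\Bigl[b(\sigma)k^o(\sigma,\cdot)+\int_0^\sigma B(\sigma,s)k^o(s,\cdot)\D s\Bigr]\bigl(r-\rho(t)+\rho(\sigma)\bigr)\D\sigma ,
\end{equation}
where $k_0$ is defined by
\begin{align*}
\int_\RR k_0(t,r)e^{i\lambda r}\D r={}&-\int_0^tb(\sigma)a(\sigma)e^{i\lambda(\rho(t)-2\rho(\sigma))}\D\sigma\\
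&+\int_0^te^{i\lambda(\rho(t)-\rho(\sigma))}\int_0^\sigma B(\sigma,s)a(s)\bigl(e^{i\lambda\rho(s)}-e^{-i\lambda\rho(s)}\bigr)\D s\D\sigma .
\end{align*}
In the first integral we substitute $r=\rho(t)-2\rho(\sigma)$. In the inner integral of the second line we substitute $r=\rho(t)-\rho(\sigma)\pm\rho(s)$. Since $c$ has a positive minimum, $k_0$ is a bounded real function, and it vanishes for $|r|>\rho(t)$.

The integral operator in~(\ref{eq:k}) maps bounded Borel functions with this support to functions of the same kind. The norm of its $n$-th power is at most $(CT)^n/n!$. So~(\ref{eq:k}) has a bounded real solution which vanishes for $|r|>\rho(t)$. Taking the even part of $Y$ in $\lambda$ we find
\[
z(t,\lambda)=a(t)\cos\lambda\rho(t)+\int_0^{\rho(t)}K(t,r)\cos\lambda r\D r,\qquad K(t,r)=k(t,r)+k(t,-r).
\]
That is, $z(\cdot,\lambda)=\TT\cos\lambda r$. For $\lambda=0$ this gives $\TT1=1$. For $\lambda\ne0$,
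\[
V\TT\cos\lambda r=\frac{1-z}{\lambda^2}=\TT\,\frac{1-\cos\lambda r}{\lambda^2}=\TT I^2\cos\lambda r .
\]
The cosines are complete in $L^2(0,\rho(T))$, so $V\TT=\TT I^2$.\fine

\end{document}
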